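# The Limits of Exact Permutation Testing for Infection Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the permutation test of Khim and Loh for the graph underlying an infection is *exact*, meaning valid for every statistic invariant under the automorphisms of the alternative graph. They proved exactness when the product of the two automorphism groups is the symmetric group, and conjectured the converse. We disprove the conjecture and show that, in their stochastic spreading model, there is little room to extend their theorem. Our impossibility results concern uncensored infections on $n$ vertices and exactness at all spreading rates. If $n\ge 8$, neither graph is empty or complete, and the test is exact for two, three and four infections, then exactly one graph is regular, and the alternative is vertex-transitive up to one isolated or dominating vertex. If $n$ is large and the null graph is connected with maximum degree at most $n^{0.47}$, then exactness at a single outbreak size in $[n^{0.53},n-n^{0.53}]$ forces the alternative to be empty, complete, a star, or the complement of a star. For the star, the conjecture fails even with connected 4-regular null graphs, at every rate and every outbreak size below $n/3$.

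## 1 Introduction

An epidemic is often observed only once, as a list of the individuals infected at some moment. A basic question is which of two candidate networks carried the disease. Milling et al. [9] gave asymptotic tests for this problem, and Bresler and Nagaraj [3] studied related single-sample tests for structured network data. Finite-sample guarantees are harder to obtain, because the null distribution depends on an unknown spreading rate.

Khim and Loh [6] found that symmetry can remove this parameter. Let $\Pi_0$ and $\Pi_1$ be the automorphism groups of the null and alternative graphs. If $\Pi_1\Pi_0=S_n$, then any $\Pi_1$-invariant statistic can be calibrated by permuting the infection statuses uniformly at random. They proved that this condition is necessary when the null graph is a star, and conjectured that it is always necessary [6, Appendix B.1]. They also asked whether their theorem holds more generally, and whether a more interpretable condition exists. We know of no later progress on the conjecture.

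Our contributions are as follows:

1. We give counterexamples. Against a star, it suffices for the null graph to look vertex-transitive at the scale of the outbreak, even if it has no nontrivial automorphism.
2. For $n\ge8$, we prove the converse whenever both graphs are regular or neither is, assuming exactness for uncensored outbreaks of sizes two, three and four at all rates.
3. For large sparse connected null graphs and all but $o(n)$ outbreak sizes, we show that the star and its complement are the only alternatives against which the converse can fail at all rates without censoring.

We do not obtain a classification of all exact pairs. Section 5 describes the remaining cases.

Several ingredients have precedents. Spinoza and West [11] showed that unions of long cycles have the same small induced subgraphs, and our local construction is a rooted form of this phenomenon. Lalovic and Kiss [7] constructed non-isomorphic graphs with identically distributed infection times, for a different observation model. Beaumont and Peterson [2] used large primes to study set-transitive groups; we borrow that idea, and one of their exceptional groups. Quadratic and integrality constraints on subgraph counts also arise in the theory of proportional graphs [5, 10]. The new difficulty here is that exactness supplies no group acting on the null graph, so the constraints must be extracted from the infection probabilities.

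Section 2 fixes the model, Section 3 states the main results, and Section 4 constructs the examples. Proofs are in the Appendices.

## 2 Problem setup

### 2.1 Infection notation and model

Let $G_0$ and $G_1$ be simple graphs on $V=\{1,\dots,n\}$, and let $\Pi_i=\operatorname{Aut}(G_i)$. A graph is *trivial* if it is empty or complete. It is *star-like* if it is the star $K_{1,n-1}$ or its complement.

The following notation refers to $G_0$. We write $g_{uv}$ for the adjacency indicator, $d_u$ for the degree, and $p$ for the edge density. For $T\subseteq V$, let $d_T(v)$ be the number of neighbors of $v$ in $T$, let $e(T)$ be the number of edges inside $T$, and put
$$\operatorname{vol}(T)=\sum_{u\in T}d_u,\qquad \operatorname{cut}(T)=\operatorname{vol}(T)-2e(T).$$

We use the stochastic spreading model of [6] with rate $\beta\ge0$. Let $I_t$ be the set of the first $t$ infected vertices. Under the null hypothesis, $I_0=\emptyset$ and, for $v\notin T$,
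$$\mathbb P_\beta\big(I_{t+1}=T\cup\{v\}\mid I_t=T\big)=\frac{1+\beta d_T(v)}{r_\beta(T)},\qquad r_\beta(T)=n-|T|+\beta\operatorname{cut}(T).\tag{1}$$
Set $w_\beta(J)=\mathbb P_\beta(I_{|J|}=J)$. An observation $\mathcal I$ consists of disjoint sets $J$ and $C$ of $k$ infected and $c$ censored vertices. As in [6], its probability is proportional to
$$\sum_{J\subseteq J'\subseteq J\cup C}w_\beta(J').\tag{2}$$

### 2.2 Permutation-invariant statistics and exactness

Let $\pi$ be uniform on $S_n$. The permutation test rejects when a statistic $S(\mathcal I)$ exceeds the $(1-\alpha)$-quantile of $S(\pi\mathcal I)$.

**Definition 1.** The pair $(G_0,G_1)$ is *$(k,c)$-exact at $\beta$* if, under the null hypothesis, $S(\mathcal I)$ and $S(\pi\mathcal I)$ have the same distribution for every $\Pi_1$-invariant statistic $S$. It is *$(k,c)$-exact* if this holds for all $\beta\ge0$. When $c=0$, we say *$k$-exact*.

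Equivalently, every $\Pi_1$-orbit of observations has the probability that the uniform distribution gives it. Exactness is also equivalent to Type I error control for all invariant statistics and all levels. Indeed, if exactness fails, some orbit has excess probability. The test based on its indicator, with $\alpha$ equal to its uniform probability, then exceeds its level.

Orbit probabilities are rational functions of $\beta$. Hence a pair that is not $k$-exact fails to be exact at all but finitely many rates.

## 3 Main theoretical results

We first make the sufficient condition of [6] explicit. Factorizations of symmetric groups are well understood [8, 12], and for graphs there is a short direct argument.

**Proposition 1.** *Let $n\ge4$. Then $\Pi_1\Pi_0=S_n$ if and only if one graph is trivial, or one graph is star-like and the other is vertex-transitive.*

Up to complementation, the examples in [6] therefore exhaust that condition. Our first theorem shows that they do not exhaust the exact pairs.

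**Theorem 1.** *In each case below there is a pair with $\Pi_1\Pi_0\ne S_n$ that is $(k,c)$-exact throughout the stated range.*

- *(a) $n=5$, $G_0$ is a wheel, $G_1$ is a cycle, and $k,c$ are arbitrary.*
- *(b) $n\ge7$, $G_0$ is a union of two cycles, $G_1$ is star-like, and $k+c\le(n-3)/2$.*
- *(c) $n\ge12$ is divisible by $3$, $G_0$ is connected and $4$-regular, $G_1$ is star-like, and $k+c<n/3$.*
- *(d) $K$ is any given integer, $G_0$ is a cubic graph with no nontrivial automorphism, $G_1$ is star-like, and $k+c\le K$.*

The next two theorems limit how far such examples can go. The first places no restriction on degrees or connectivity.

**Theorem 2.** *Let $n\ge8$, and suppose neither graph is trivial. If the pair is $k$-exact for $k=2,3,4$, then one of the following holds:*

- *(i) $G_1$ is vertex-transitive and $G_0$ is not regular;*
- *(ii) $G_0$ is regular, and $G_1$ is a vertex-transitive graph with one isolated or dominating vertex added.*

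*In particular, for $n\ge8$, if both graphs are regular or neither is, then exactness for $k=2,3,4$ is equivalent to $\Pi_1\Pi_0=S_n$.*

Both cases occur, as a star and a cycle show in either order. Since the outbreak size is not chosen by the analyst, it is natural to ask for exactness at every $k$. For sparse null graphs, one value of $k$ already suffices.

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\ell\le n-2$ be prime, and put $m=n-\ell$. Suppose that $G_0$ or its complement is connected with maximum degree $\Delta$, where $m\Delta\le\varepsilon n$. If the pair is $k$-exact for some $k$ with $m+2\le k\le n-m-2$, then $G_1$ is trivial or star-like.*

**Corollary 1.** *Let $n$ be sufficiently large, let $G_0$ be connected with maximum degree at most $n^{0.47}$, and let $n^{0.53}\le k\le n-n^{0.53}$. If the pair is $k$-exact, then $G_1$ is trivial or star-like. In that case, with $c=0$, no permutation test based on a $\Pi_1$-invariant statistic ever rejects at a level $\alpha<\min(k,n-k)/n$.*

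**Remark 1.** Under the hypotheses of Corollary 1, exactness for all invariant statistics is possible only when they retain at most one bit of the data: the status of a single vertex. Theorem 1(c) shows that the conjecture does fail in the star-like case that the corollary leaves.

## 4 Examples

### 4.1 A wheel against a cycle

Take $V=\mathbb Z_5$, and let $G_1$ have the edges $\{x,x+1\}$. Let $G_0$ be the wheel with hub $0$ and rim $1,2,4,3$, in that cyclic order. Then $|\Pi_1\Pi_0|\le10\cdot8<120$. However, $\Pi_1\Pi_0$ contains the affine group of $\mathbb Z_5$, which is transitive on the subsets of each size. This is enough for Theorem 1(a).

### 4.2 Locally transitive null graphs

A *covering* is a surjective graph homomorphism that is bijective on the neighborhood of each vertex.

**Proposition 2.** *Let $X$ be a vertex-transitive graph, possibly infinite. Suppose each component of $G_0$ has a covering by $X$ in which every lift of a closed walk of length at most $K$ is closed. If $G_1$ is star-like, then the pair is $(k,c)$-exact whenever $k+c\le K$.*

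The remaining parts of Theorem 1 use the following graphs.

For (b), take cycles of lengths $L=\lfloor(n-1)/2\rfloor$ and $n-L>L$. Here $X$ is the two-way infinite path and $K=L-1$.

For (c), let $X$ be the Cartesian product of the path on $\mathbb Z$ and the triangle on $\mathbb Z_3$. Put $L=n/3$, and identify $(i,x)$ with $(i+L,-x)$. Identified vertices are at distance at least $L$, so we may take $K=L-1$. In the quotient, the edges lying in no triangle form two cycles, of lengths $L$ and $2L$. Hence the quotient is not vertex-transitive.

For (d), let $X$ be the cubic tree, and let $G_0$ be an asymmetric cubic graph of girth greater than $K$. Such graphs exist: a random cubic graph is asymmetric with probability tending to one, and has girth greater than $K$ with probability bounded away from zero [13].

### 4.3 Exceptional spreading rates

Theorem 3 would be false if exactness were assumed at only one rate.

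**Proposition 3.** *Let $G_0$ be the $n$-cycle, and let $G_1$ have a single edge, joining two vertices at distance two in $G_0$. For each $k$ with $4\le k\le n-4$, the pair is $k$-exact at some $\beta>0$.*

## 5 Discussion

The automorphism condition is not necessary, but Theorems 2 and 3 leave little scope for weakening it. Two classification questions remain open. The first is which pairs in cases (i) and (ii) of Theorem 2 are exact, especially when the null graph lies outside the scope of Theorem 3. The second is whether arbitrarily large counterexamples can be exact for all $k$ at once, as the five-vertex example is.

Our impossibility results concern $c=0$ and the full class of invariant statistics. They do not bound the excess Type I error from below. They therefore leave open the validity of a particular statistic, and asymptotic validity under weaker conditions.

## References

1. R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.*, 83:532–562, 2001.
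2. R. A. Beaumont and R. P. Peterson. Set-transitive permutation groups. *Canad. J. Math.*, 7:35–42, 1955.
3. G. Bresler and D. Nagaraj. Optimal single sample tests for structured versus unstructured network data. arXiv:1802.06186, 2018.
4. D. H. Gottlieb. A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 17:1233–1237, 1966.
5. S. Janson. A graph Fourier transform and proportional graphs. *Random Structures & Algorithms*, 6:341–351, 1995.
6. J. Khim and P.-L. Loh. Permutation tests for infection graphs. arXiv:1705.07997, version of December 2019.
7. M. Lalovic and I. Z. Kiss. Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458, 2026.
8. M. W. Liebeck, C. E. Praeger, and J. Saxl. The maximal factorizations of the finite simple groups and their automorphism groups. *Mem. Amer. Math. Soc.*, 86(432), 1990.
9. C. Milling, C. Caramanis, S. Mannor, and S. Shakkottai. Distinguishing infections on different graph topologies. *IEEE Trans. Inform. Theory*, 61:3100–3120, 2015.
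10. A. Sah, M. Sawhney, and D. G. Zhu. Local limit theorem for joint subgraph counts. arXiv:2412.09535, 2024.
11. H. Spinoza and D. B. West. Reconstruction from $k$-decks for graphs with maximum degree 2. arXiv:1609.00284, 2016.
12. J. Wiegold and A. G. Williamson. The factorisation of the alternating and symmetric groups. *Math. Z.*, 175:171–179, 1980.
13. N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, pages 239–298. Cambridge University Press, 1999.

## A Proofs of the main results

This appendix proves Proposition 1, Theorems 2 and 3, and Corollary 1. Appendix B treats the examples. Appendix C proves the following three lemmas.

**Lemma 1.** *Let $n\ge8$, and let the pair be $k$-exact for $k=2,3,4$. Suppose $\Pi_1$ preserves a set of $b$ vertices, where $1\le b\le n/2$. If $b=1$, then $G_0$ is regular. If $b\ge2$, then $G_0$ is trivial.*

**Lemma 2.** *If $n\ge8$ and both graphs are regular and nontrivial, then the pair fails to be $k$-exact for some $k\in\{2,3,4\}$.*

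**Lemma 3.** *There is an absolute constant $\varepsilon\in(0,1/4]$ with the following property. Suppose $G_0$ or its complement has maximum degree $\Delta\ge1$, and $\Pi_1$ preserves a set of $b\ge2$ vertices with $b\Delta\le\varepsilon n$. Then the pair is not $k$-exact for any $4\le k\le n-4$.*

### A.1 Proof of Proposition 1

The group of a trivial graph is $S_n$, and the group of a star-like graph is a point stabilizer. The product of a point stabilizer with a subgroup, in either order, equals $S_n$ exactly when that subgroup is transitive. It therefore suffices to show that if $\Pi_1\Pi_0=S_n$ and neither graph is trivial, then one is star-like.

The space of functions on pairs is an orthogonal sum $U_0\oplus U_1\oplus U_2$ of inequivalent irreducible representations of $S_n$. Here $U_0$ consists of the constants, and $U_0\oplus U_1$ consists of the functions $y_u+y_v$.

Let $f_i$ be the adjacency function of $G_i$. The hypothesis gives $\langle f_1,\pi f_0-f_0\rangle=0$ for every $\pi$. The vectors $\pi f_0-f_0$ span an invariant subspace, which contains $U_2$ if $f_0$ has a nonzero $U_2$-component. So one of $f_0,f_1$ has the form $y_u+y_v$, with $y$ nonconstant.

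This function is $\{0,1\}$-valued, so any two distinct values of $y$ differ by one. Thus $y$ takes exactly two values. They cannot both occur twice, since two of the sums would then differ by two. Hence one value occurs once, and the graph is star-like. ∎

### A.2 Proof of Theorem 2

If $\Pi_1$ is transitive, then $G_1$ is regular, and Lemma 2 gives (i).

Otherwise, Lemma 1 shows that no invariant set has size between $2$ and $n-2$. The vertex orbits therefore have sizes $1$ and $n-1$, and the same lemma shows that $G_0$ is regular. In $G_1$, the fixed vertex is adjacent to all or none of the other orbit, which induces a vertex-transitive graph. This gives (ii).

In both cases exactly one graph is regular. So if both graphs are regular or neither is, exactness forces one of them to be trivial, and then $\Pi_1\Pi_0=S_n$. The reverse implication is [6, Theorem 1]. ∎

### A.3 Proof of Theorem 3

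Take $\varepsilon$ from Lemma 3. Then $\ell\ge3n/4$.

We first claim that, for every proper subset $T$ of $V$, the polynomial $r_\beta(T)\in\mathbb Z[\beta]$ is nonzero modulo $\ell$. If $|T|\ne m$, its constant term $n-|T|$ is not divisible by $\ell$. If $|T|=m$, the cut of $T$ in the sparse connected graph lies between $1$ and $m\Delta<\ell$. The cuts in $G_0$ and in its complement sum to $m\ell$, so neither is divisible by $\ell$. This proves the claim.

It follows that $Q(\beta)=\prod_{|T|<k}r_\beta(T)$ is nonzero modulo $\ell$. Let $O$ be a $\Pi_1$-orbit of $k$-sets. By (1), the function $F(\beta)=Q(\beta)\,\mathbb P_\beta(I_k\in O)$ is a polynomial with integer coefficients. Exactness gives the polynomial identity
$$\binom nk F(\beta)=|O|\,Q(\beta).$$
Since $k<\ell$ and $n-k<\ell$, the prime $\ell$ divides $\binom nk$. Hence $\ell$ divides $|O|$, and therefore $|\Pi_1|$. So $\Pi_1$ has an element of order $\ell$, which is a single $\ell$-cycle because $n<2\ell$.

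Let $U$ be the support of this cycle, and let $A\supseteq U$ be the corresponding vertex orbit. The set $V\setminus A$ is invariant and has at most $m$ elements. By Lemma 3, it has at most one. In particular, $\ell<|A|<2\ell$.

The graph $G_1[A]$ is vertex-transitive. After complementing $G_1$ if necessary, its degree is less than $|A|/2<\ell$. A vertex of $A\setminus U$ is fixed by the cycle, so it is adjacent to all or none of $U$. By the degree bound, it is adjacent to none.

Thus $U$ is a union of components of $G_1[A]$. These components have a common size, which divides both $\ell$ and $|A|$, and so equals one. Hence $G_1[A]$ is empty. The vertex outside $A$, if there is one, is adjacent to all or none of $A$. Therefore $G_1$ is trivial or star-like. ∎

### A.4 Proof of Corollary 1

For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [1]. Taking $x=n-2$ gives $m\le n^{0.525}+2$, so $m\Delta=o(n)$ and Theorem 3 applies. For trivial or star-like $G_1$, every nonempty invariant family of $k$-sets has uniform probability at least $\min(k,n-k)/n$. The rejection region is invariant and has uniform probability at most $\alpha$, so it is empty. ∎

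## B Proofs for the examples

For a function $f$ on $j$-sets, write
$$\bar f(J)=\frac1{|\Pi_1|}\sum_{\pi\in\Pi_1}f(\pi J),$$
and call $f$ *balanced* if $\bar f$ is constant. Then $k$-exactness says that $w_\beta$ is balanced on $k$-sets for every $\beta$.

Averaging (2) over $\Pi_1$ shows that $j$-exactness for all $k\le j\le k+c$ implies $(k,c)$-exactness. We may therefore assume $c=0$.

### B.1 Proof of Proposition 2

Let $F$ be a rooted graph with at most $K$ vertices, and let $N(F,v)$ count the homomorphisms $F\to G_0$ that send the root to $v$.

Suppose first that $F$ is connected, and fix a preimage of $v$ in $X$. Each homomorphism lifts uniquely along a spanning tree of $F$. The lift respects the remaining edges, because their fundamental cycles have length at most $K$. Thus $N(F,v)$ equals the corresponding count in $X$, which does not depend on $v$. Additional components of $F$ contribute factors that do not depend on $v$ either.

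Möbius inversion over vertex identifications gives the same conclusion for injective homomorphisms. Inclusion–exclusion over added edges then gives it for induced embeddings.

Consequently, for $t\le K$, the number of sequences $(v_1,\dots,v_t)$ of distinct vertices with $v_t=v$ and a prescribed adjacency pattern does not depend on $v$. Since $G_0$ is regular, (1) shows that the probability of an infection sequence depends only on its adjacency pattern. So the $t$-th infected vertex is uniform on $V$.

Hence $\mathbb P_\beta(v\in I_k)=k/n$ for every $v$ and every $k\le K$. For star-like $G_1$, the orbit of a $k$-set is determined by whether it contains the center, and exactness follows. ∎

### B.2 Proof of Theorem 1

For (a), we have $\Pi_1=\{x\mapsto\pm x+b\}$, and $\sigma:x\mapsto2x$ is an automorphism of $G_0$. Thus $w_\beta(\sigma J)=w_\beta(J)$, and $\bar w_\beta$ equals the average of $w_\beta$ over the affine group $\Pi_1\cup\sigma\Pi_1$. This group is transitive on points and on pairs. By complementation, it is transitive on the subsets of $\mathbb Z_5$ of each size. Hence $w_\beta$ is balanced.

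For (b)–(d), exactness follows from Proposition 2. None of the null graphs in Section 4.2 is vertex-transitive, so $\Pi_1\Pi_0\ne S_n$. ∎

### B.3 Proof of Proposition 3

Let $uv$ be the edge of $G_1$. Each vertex is infected with probability $k/n$. So the pair is exact at $\beta$ if and only if $q(\beta)=\mathbb P_\beta(u,v\in I_k)$ equals $q(0)=\frac{k(k-1)}{n(n-1)}$.

Since $G_0$ is regular, the function $h$ in (6) below equals $g-p$ and has zero row sums. As $h_{uv}=-p<0$, equations (3) and (6) give $q'(0)<0$.

As $\beta\to\infty$, the set $I_k$ converges in law to a uniformly placed arc, so $q(\beta)\to(k-2)/n$. This exceeds $q(0)$, because
$$(k-2)(n-1)-k(k-1)=(k-2)(n-k)-2(k-1)\ge2k-6>0.$$
The intermediate value theorem completes the proof. ∎

## C Proofs of supporting lemmas

### C.1 Sampling identities and expansions

For a vertex function $x$ and a pair function $H$, write $x(T)$ and $H(T)$ for their sums over the vertices and the pairs of $T$. Norms are Euclidean, and $(a)_j$ is the falling factorial.

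Let $T$ be a uniform $t$-subset of a set of size $a\ge4$. Suppose that, on this set, $x$ and $y$ sum to zero and $H$ has zero row sums. Using the inclusion probabilities $(t)_j/(a)_j$, we obtain
$$\mathbb E\big[\mathbf 1\{u,v\in T\}H(T)\big]=\frac{(t)_2(a-t)_2}{(a)_4}H_{uv},\tag{3}$$
and
$$\mathbb E[x(T)y(T)]=\frac{t(a-t)}{(a)_2}\langle x,y\rangle,\qquad \mathbb E[x(T)H(T)]=0,\qquad \mathbb E[H(T)^2]=\frac{(t)_2(a-t)_2}{(a)_4}\|H\|^2.\tag{4}$$

Next, let $v_1,\dots,v_k$ be a uniform ordering of a $k$-set $J$, and put $T_s=\{v_1,\dots,v_s\}$. By (1),
$$\binom nk w_\beta(J)=\mathbb E\prod_{s=0}^{k-1}\frac{1+\beta b_s}{1+\beta c_s},\qquad b_s=d_{T_s}(v_{s+1}),\qquad c_s=\frac{\operatorname{cut}(T_s)}{n-s}.\tag{5}$$
Here $\sum_s b_s=e(J)$, and for $k\ge2$,
$$\mathbb E\operatorname{cut}(T_s)=\frac sk\operatorname{vol}(J)-2\frac{(s)_2}{(k)_2}e(J).$$
The derivative of (5) at $\beta=0$ is therefore $\theta e(J)-\gamma\operatorname{vol}(J)$, where $\theta\ge1$ and $\gamma$ depend only on $n$ and $k$. It vanishes when $G_0$ is complete, since (1) is then uniform. This determines $\gamma/\theta$ and gives
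$$\binom nk\frac{d}{d\beta}w_\beta(J)\Big|_{\beta=0}=\theta\,h(J),\qquad h_{uv}=g_{uv}-\frac{d_u+d_v}{2(n-1)}.\tag{6}$$

**Lemma 4.** *If the pair is $k$-exact for some $2\le k\le n-2$, then $\bar g\equiv p$. That is, $G_0$ has density $p$ on every $\Pi_1$-orbit of pairs.*

*Proof.* Differentiating the exactness condition gives $\bar h(J)=0$ for every $k$-set $J$. For $2\le k\le n-2$, the inclusion matrix of pairs in $k$-sets has rank $\binom n2$ [4]. Hence $\bar h=0$, that is,
$$2(n-1)\bar g_{uv}=\bar d_u+\bar d_v.$$
Summing over $v\ne u$ gives $n\bar d_u=\operatorname{vol}(V)$. So $\bar d_u=(n-1)p$ and $\bar g_{uv}=p$. ∎

Put $\delta_u=d_u/(n-1)$. For a function $\varphi$ on $(t+1)$-sets and a $t$-set $T$, define
$$\Lambda\varphi(T)=\sum_{v\notin T}\Big(d_T(v)-\frac{\operatorname{cut}(T)}{n-t}\Big)\varphi(T\cup\{v\}).$$

**Lemma 5.** *Let $n\ge8$, and let the pair be $k$-exact for $k=2,3,4$. There are constants $\rho_1=1$ and $\rho_2,\rho_3\in(1,2)$ such that, for $t=1,2,3$ and every $\Pi_1$-invariant $\varphi$ on $(t+1)$-sets,*
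$$\sum_{|T|=t}\Lambda\varphi(T)=0,\qquad \sum_{|T|=t}\big(e(T)-\rho_t\,\delta(T)\big)\Lambda\varphi(T)=0.\tag{7}$$

*Proof.* Let $\psi(T)$ be the average of $\varphi(T\cup\{v\})$ over $v\notin T$. By (1),
$$\mathbb E_\beta\varphi(I_{t+1})-\mathbb E_\beta\psi(I_t)=\beta\sum_{|T|=t}\frac{w_\beta(T)}{r_\beta(T)}\Lambda\varphi(T).$$
The functions $\varphi$ and $\psi$ are invariant and have the same uniform mean. Exactness at sizes $t$ and $t+1$ therefore makes the left side vanish; size one is automatic. So the sum on the right vanishes for all $\beta\ge0$.

At $\beta=0$, the weights $w_\beta(T)/r_\beta(T)$ are all equal, which gives the first identity. By (5), their logarithmic derivatives at zero are
$$e(T)-\sum_{s=1}^t\frac{\mathbb E\operatorname{cut}(T_s)}{n-s}.$$
For $t=1,2,3$, this equals, respectively,
$$-\delta(T),\qquad \frac n{n-2}\Big(e(T)-\Big(\frac32-\frac2n\Big)\delta(T)\Big),\qquad \lambda e(T)-(\lambda+1)\delta(T),$$
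where $\lambda=1+\frac2{3(n-2)}+\frac2{n-3}$. Differentiating the sum gives the second identity, with $\rho_2=3/2-2/n$ and $\rho_3=1+1/\lambda$. ∎

### C.2 Proof of Lemma 1

The idea is to combine the identities (7) into a vanishing sum of squares.

Let $A$ be the complement of the invariant set, so that $a=|A|=n-b\ge4$. Take $\varphi(J)=\mathbf 1\{J\subseteq A\}$, and for $u\in A$ define
$$x_u=d_A(u)-(a-1)\delta_u,\qquad y_u=\delta_u-p.$$
Then $\Lambda\varphi(T)=0$ unless $T\subseteq A$. For $T\subseteq A$,
$$\begin{aligned}\Lambda\varphi(T)&=\sum_{u\in T}d_A(u)-2e(T)-\frac{a-t}{n-t}\operatorname{cut}(T)\\&=x(T)+\frac b{n-t}\big((t-1)\delta(T)-2e(T)\big).\end{aligned}\tag{8}$$

The case $t=1$ of (7) gives $x(A)=0$ and $\langle x,y\rangle=0$. By Lemma 4, the density of $G_0[A]$ is $p$. Together with $x(A)=0$, this gives $y(A)=0$.

Put $z_u=d_A(u)-(a-1)p=x_u+(a-1)y_u$, and on pairs in $A$ define
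$$H_{uv}=g_{uv}-p-\frac{z_u+z_v}{a-2}.$$
Then $H$ has zero row sums. With $\tau=(t-1)/(a-2)$, the definition of $H$ and (8) give
$$\begin{aligned}e(T)-\rho_t\delta(T)&=\text{const}+\tau x(T)+\big((a-1)\tau-\rho_t\big)y(T)+H(T),\\ (n-t)\Lambda\varphi(T)&=(n-t-2b\tau)\,x(T)-ab\tau\,y(T)-2b\,H(T).\end{aligned}$$

For $t=2,3$, the product of these expressions has mean zero over the $t$-subsets of $A$, by (7). We evaluate the mean using (4) and divide by $\tau t(a-t)/(a)_2>0$. This yields
$$(n-t-2b\tau)\|x\|^2-ab\big((a-1)\tau-\rho_t\big)\|y\|^2-2b\,\frac{a-t-1}{a-3}\|H\|^2=0.\tag{9}$$

Replace $\rho_t$ by $\rho(t)=\rho_2+(t-2)(\rho_3-\rho_2)$. The left side of (9) becomes an affine function of $t$ that vanishes at $t=2$ and $t=3$. It therefore also vanishes at $t=a-1$, where $\tau=1$. Thus
$$(b-1)\|x\|^2+ab\big(a-1-\rho(a-1)\big)\|y\|^2=0.$$
Since $\rho_2,\rho_3\in(1,2)$, we have $\rho(a-1)<2+(a-3)=a-1$. Hence $y=0$ and $(b-1)x=0$.

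If $b=1$, then $n-1$ vertices have degree equal to the average degree, so $G_0$ is regular.

If $b\ge2$, then $x=y=0$, and (9) at $t=2$ gives $H=0$. So $g_{uv}=p$ for all pairs in $A$. This forces $p\in\{0,1\}$, and $G_0$ is trivial. ∎

### C.3 Proof of Lemma 2

Suppose the pair is exact for $k=2,3,4$. We will produce a positive integer that is too small to satisfy the resulting divisibility conditions.

Let $D_i$ be the degree of $G_i$, and put $D_i'=n-1-D_i$. Let $P(J)$ and $M(J)$ count the unordered pairs of adjacent edges and of disjoint edges in $G_0[J]$.

**Step 1: balanced functions.** Since $\delta$ is constant, (7) gives $\sum_Te(T)\Lambda\varphi(T)=0$ for every invariant $\varphi$. Regrouping by $J=T\cup\{v\}$ shows that $\bar\Gamma=0$, where
$$\Gamma(J)=\sum_{v\in J}e(J\setminus v)\Big(d_J(v)-\frac{tD_0-2e(J\setminus v)}{n-t}\Big).$$
Counting pairs of edges gives
$$\Gamma=2P-\frac{(2D_0-2)e}{n-2}\ \text{ on triples},\qquad \Gamma=4M+2P-\frac{(6D_0-4)e-4P}{n-3}\ \text{ on 4-sets}.$$

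Summing a balanced function over the subsets of $J$ of a given size produces another balanced function. By Lemma 4, $e$ is thus balanced at every size. The first formula then shows that $P$ is balanced on triples, and hence on 4-sets. The second shows that $M$ is balanced on 4-sets.

**Step 2: integrality.** If $f$ is balanced and $\varphi$ is invariant, both integer-valued on $j$-sets, then
$$\frac{(\sum f)(\sum\varphi)}{\binom nj}=\sum f\varphi\in\mathbb Z.$$
We apply this to the following functions $f$, taking $\varphi$ to be the same function computed in $G_1$.

| $j$ | $f$ | $\sum f$ |
|---|---|---|
| 2 | $e$ | $nD_0/2$ |
| 2 | $1-e$ | $nD_0'/2$ |
| 3 | $e-P$ | $nD_0D_0'/2$ |
| 4 | $e-2M$ | $n(n-4)D_0D_0'/4$ |

For the last two sums, note that there are $nD_0D_0'$ ways to choose an edge and a non-edge sharing a vertex. On triples, $e-P$ is the indicator of having one or two edges, and each such triple contains two of these choices. On 4-sets, $e-2M$ counts the choices of an edge and a disjoint non-edge.

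The first two rows give
$$\frac{nD_0D_1}{2(n-1)}\in\mathbb Z,\qquad \frac{nD_0'D_1'}{2(n-1)}\in\mathbb Z.\tag{10}$$
Hence both factors in
$$R=\frac{D_0D_1}{n-1}\cdot\frac{D_0'D_1'}{n-1}$$
are positive integers. Moreover, $R$ is even. For odd $n$, this follows from (10). For even $n$, the number $D_0+D_0'=n-1$ is odd, so $D_0D_0'$ is even, and hence so is $R$.

The last two rows give
$$\frac{3\binom n2R}{n-2}\in\mathbb Z,\qquad \frac{3(n-4)^2\binom n2R}{(n-2)(n-3)}\in\mathbb Z.\tag{11}$$

**Step 3: the contradiction.** We have
$$\binom n2=1+\frac{(n-2)(n+1)}2=3+\frac{(n-3)(n+2)}2.$$
Since $R$ is even, $\binom n2R\equiv R\pmod{n-2}$ and $\binom n2R\equiv3R\pmod{n-3}$. So (11) implies that $n-2$ divides $3R$ and that $n-3$ divides $9R$. These moduli are coprime, and $D_iD_i'\le(n-1)^2/4$. Therefore
$$(n-2)(n-3)\le9R\le\frac9{16}(n-1)^2.$$
For $n\ge8$, however, $(n-2)(n-3)/(n-1)^2\ge30/49>9/16$. ∎

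### C.4 Proof of Lemma 3

Suppose the pair is $k$-exact. Let $B$ be the invariant set, and put $A=V\setminus B$, $a=|A|$ and $\eta=b\Delta/n\le\varepsilon\le1/4$. Then $a\ge3n/4$. All implied constants below are absolute.

Let $G_*$ be whichever of $G_0$ and its complement has maximum degree $\Delta$. Write $g^*$ for its adjacency indicator and $p_*$ for its density, so that $0<p_*\le\Delta/(n-1)$. By Lemma 4, $G_*$ has density $p_*$ inside $A$, inside $B$, and between them. In particular, $B$ contains an edge of $G_*$, so
$$1\le p_*\binom b2\le\frac{\eta b}2.$$
Hence $b\ge8$.

**Step 1: an identity from the second derivative.** The coefficient of $\beta^2$ in (5) is
$$L(J)=\mathbb E\Big[\sum_{r<s}b_rb_s-e(J)\sum_sc_s+\sum_{r\le s}c_rc_s\Big].$$
Expand $b_s$ and $e(J)$ as sums over the edges in $J$. Expand $\operatorname{cut}(T_s)=\operatorname{vol}(T_s)-2e(T_s)$ as a sum over its vertices and edges. Averaging over the ordering gives
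$$L(J)=\sum_{U\subseteq J,\ |U|\le4}\nu(U),$$
where $\nu$ does not depend on $J$.

Terms involving four distinct vertices come only from two disjoint edges. Their coefficients are nonnegative and do not depend on the choice of edges, and the first sum contributes exactly one for each such pair. So $\nu=\mu M$ on 4-sets, for some constant $\mu\ge1$, where $M$ counts pairs of disjoint edges of $G_0$.

Choose distinct $u_1,\dots,u_4\in B$ and distinct $u_1',\dots,u_4'\in A$ uniformly at random. Then choose a uniform $(k-4)$-set $Z$ among the other $n-8$ vertices. Define
$$\mathcal Df=\mathbb E\sum_{Y\subseteq\{1,2,3,4\}}(-1)^{|Y|}f\big(Z\cup\{u_i':i\in Y\}\cup\{u_i:i\notin Y\}\big).$$
This functional is $\Pi_1$-invariant and annihilates constants. Since $L$ is balanced, $\mathcal DL=0$.

The alternating sum also annihilates $\mathbf 1\{U\subseteq J\}$ unless $U$ meets all four pairs $\{u_i,u_i'\}$. So only the four-vertex terms of $L$ contribute. Put
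$$\xi_{ij}=g^*_{u_iu_j}-g^*_{u_iu_j'}-g^*_{u_i'u_j}+g^*_{u_i'u_j'}.$$
Replacing $g^*$ by $g$ either preserves every $\xi_{ij}$ or negates them all. Therefore
$$0=\mathcal DL=\mu\,\mathbb E[\xi_{12}\xi_{34}+\xi_{13}\xi_{24}+\xi_{14}\xi_{23}]=3\mu\,\mathbb E[\xi_{12}\xi_{34}].\tag{12}$$

**Step 2: the expectation is negative.** Condition on $u_1,u_2,u_1',u_2'$, and delete these vertices. The conditional mean of $\xi_{34}$ is $p_{BB}-2p_{AB}+p_{AA}$, in terms of the remaining densities of $G_*$.

Let $N$ be the number of edges of $G_*[B]$ that meet $\{u_1,u_2\}$. The deletion removes $2b-3$ pairs from $B$, so
$$\binom{b-2}2(p_{BB}-p_*)=p_*(2b-3)-N=-N+O(\eta).$$
Each of the other two classes loses $O(n)$ pairs and $O(\Delta)$ edges. Thus $p_{AB}-p_*=O(\Delta/(nb))$ and $p_{AA}-p_*=O(\Delta/n^2)$, and both are $O(\eta/b^2)$. Since $\mathbb E|\xi_{12}|\le4p_*$, we obtain
$$\binom{b-2}2\mathbb E[\xi_{12}\xi_{34}]=-\mathbb E[\xi_{12}N]+O(\eta p_*).$$

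If $u_1u_2$ is an edge of $G_*$, then $N\ge1$. Hence
$$\xi_{12}N\ge g^*_{u_1u_2}-\big(g^*_{u_1u_2'}+g^*_{u_1'u_2}\big)N.$$
Given $u_1$ and $u_2$, each of the two indicators in parentheses has mean at most $\Delta/a$. Also $\mathbb EN\le2p_*b$. It follows that $\mathbb E[\xi_{12}N]\ge p_*-O(\eta p_*)$, and so
$$\binom{b-2}2\mathbb E[\xi_{12}\xi_{34}]\le-p_*\big(1-O(\eta)\big).$$
For a sufficiently small absolute constant $\varepsilon$, the right side is negative. This contradicts (12). ∎
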